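# Rigidity of the Heston and GARCH diffusion models without leverage, and optimal tests for the volatility distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A process $dY_t=\sqrt{V_t}\,dW_t$, with $V$ independent of $W$, is observed $n$ times with a fixed step. We prove that seven moments of the returns characterize a Cox-Ingersoll-Ross volatility (under the strict Feller condition) or a bilinear volatility, among all functions of stationary reversible Markov processes, provided eighth moments are finite. Under bounds on mean square increments and on $\rho$-mixing, a test built on these moments detects every alternative whose stationary law is at Wasserstein distance $Cn^{-1/8}$ from a compact family of such models. This rate is minimax, already among scalar diffusions. For densities with $s$ integrable derivatives, the minimax rate in $\mathbb L^1$ is $n^{-s/(4s+8)}$, up to a power of $n$ which is arbitrarily small when enough moments exist. We also build confidence balls which are valid on the whole class and shrink at these rates at the parametric models.

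**Keywords.** Confidence sets. Goodness-of-fit. Minimax rates. Pearson diffusions. Reversibility. Stein's method. Stochastic volatility.

## 1 Introduction

Let a log-price follow the stochastic volatility model
$$dY_t=\sqrt{V_t}\,dW_t,\qquad Y_0=0, \tag{1}$$
where the stationary process $V$ is independent of the Brownian motion $W$. The price is recorded at times $\Delta,\dots,n\Delta$, with $\Delta$ fixed. Two standard choices for $V$ are the square-root process (Heston (1993)) and the bilinear or GARCH diffusion (Nelson (1990)). We ask how precisely the data can confirm that the hidden volatility has the distribution prescribed by such a model, when nothing parametric is assumed.

The usual nonparametric route is deconvolution, since the logarithm of a squared return is a signal plus a log-chi-square noise. For $\Delta\to0$, van Es *et al.* (2003) obtain logarithmic rates in this way. Comte and Genon-Catalot (2006) show that an adaptive estimator has polynomial rates in the classical models, because their densities are analytic. However, deconvolution cannot confirm from the data that this favourable case occurs. For independent observations with a super-smooth noise, the minimax rates over Sobolev balls are logarithmic for testing (Butucea (2007)) as well as for estimation (Fan (1991)).

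At a fixed step, Zu (2015) and Zu and Boswijk (2017) give nonparametric tests based on the law of a single return. Christensen *et al.* (2019) test the law of the spot volatility, but need $\Delta\to0$. Moment methods are used for estimation by Genon-Catalot *et al.* (2000) and for testing by Corradi and Distaso (2006). In general, a test based on finitely many moments misses some alternatives (Newey (1985)).

Comte and Genon-Catalot (2006) take $V$ to be Markov, and use this only to control mixing. But a stationary scalar diffusion is also reversible, and this forces certain combinations of moments of returns to be nonnegative. We show that the square-root and bilinear processes are cases of equality, and we quantify the near-equality. Under the assumptions of Section 2, this gives three results.

- Seven moments of the returns determine the law of the whole process $V$, among all reversible volatilities (Theorem 3.1).
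- A discrepancy $\delta$ in these moments moves the stationary law by at most $C\delta^{1/4}$ in Wasserstein distance, without any smoothness assumption (Theorem 3.2). Theorem 3.3 is the counterpart for densities.
- The resulting tests and confidence balls have polynomial rates. These are optimal in Wasserstein distance and nearly optimal for densities (Theorems 4.1 and 4.2).

To our knowledge, neither a finite characterization of this kind nor a polynomial separation rate was known for the spot volatility at a fixed step.

Several ingredients come from elsewhere. Spectral consequences of reversibility are used for directly observed processes by Hansen *et al.* (1998) and Florens *et al.* (1998). The passage from an eigenfunction to a distribution, through a fourth moment identity and Stein's method, follows the fourth moment theorems of Nualart and Peccati (2005), Nourdin and Peccati (2009), Ledoux (2012) and Azmoodeh *et al.* (2014). The closest works are Bourguin *et al.* (2019) for Pearson laws, Döbler and Peccati (2018) for the term due to jumps, and Serres (2023) for the stability of eigenvalues. They start from an exact eigenfunction. Here no spectral information is assumed: it has to be extracted from noisy time averages.

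Section 2 gives the assumptions and Section 3 the rigidity and stability theorems. Section 4 deals with tests, confidence sets and lower bounds. Examples are in Section 5 and proofs in Section 6.

## 2 Model and assumptions

### 2.1 The nonparametric class

After a change of time unit, we take $\Delta=1$. Fix $K>0$ and consider the following assumptions.

**(A0)** $V_t=v(\xi_t)$, where $v\ge0$ is measurable and $\xi$ is a right-continuous, stationary and reversible Markov process on a Polish space, independent of $W$.

**(A1)** $\mathbb E V_0^8\le K$.

**(A2)** $\mathbb E(V_t-V_0)^2\le Kt$ for all $t>0$.

**(A3)** The $\rho$-mixing coefficient of $\xi$ satisfies $\rho(t)\le e^{-t/K}$.

We write $\mathcal V(K)$ for this class and $\pi_V$ for the law of $V_0$. For an integer $s\ge1$ and $p\ge 8$, the subclass $\mathcal V_{s,p}(K)$ is defined by two more conditions: $\mathbb EV_0^p\le K$, and $\pi_V$ has a density in the Sobolev space $W^{s,1}(\mathbb R)$ with $\int|\pi_V^{(s)}|\le K$.

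**Comments on the assumptions.**

- Ergodic stationary scalar diffusions satisfy (A0), with $\xi=V$. So do sums and products of independent nonnegative ones. Jumps are allowed.
- For a diffusion whose coefficients have linear growth, (A2) follows from (A1), with a larger constant.
- In $\mathcal V(K)$, the law $\pi_V$ need not have a density. Assumption (A3) serves only to control empirical moments.

### 2.2 The parametric family

For $\theta=(\lambda,m,\sigma,\tau)$, let $X^\theta$ be the stationary solution of
$$dX_t=b(X_t)dt+\sqrt{2a(X_t)}\,dB_t,\qquad b(x)=\lambda(m-x),\quad a(x)=\sigma x+\tau x^2. \tag{2}$$
These are the Pearson diffusions on $(0,\infty)$, see Forman and Sørensen (2008). Throughout, $\Theta$ is a compact set of parameters such that
$$\sigma,\tau\ge0,\qquad \sigma+\tau>0,\qquad \sigma<\lambda m,\qquad 7\tau<\lambda .$$
The stationary density $\pi_\theta\propto a^{-1}\exp\int b/a$ has a moment of order $p$ if and only if $(p-1)\tau<\lambda$. It satisfies
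$$(a^{j+1}\pi_\theta)'=(b+ja')\,a^j\pi_\theta,\qquad j\in\mathbb Z. \tag{3}$$
If $s\sigma<\lambda m$, then (3) with $j=-s$ shows that $\int_0^1a^{-s}\pi_\theta<\infty$, locally uniformly in $\theta$. Since $|\pi_\theta^{(k)}|\le C(1+a^{-k})\pi_\theta$, it follows that $\pi_\theta\in W^{s,1}(\mathbb R)$.

Let $A_\theta=-a\,\partial^2-b\,\partial$. The orthonormal polynomials $Q_0,\dots,Q_4$ of $\pi_\theta$ are eigenfunctions of $A_\theta$, with distinct eigenvalues $\lambda_j=j\lambda-j(j-1)\tau$.

Two solutions of (2) driven by the same noise stay ordered, so their mean distance decays as $e^{-\lambda t}$. By the spectral theorem, $\rho(t)=e^{-\lambda t}$. We always take $K$ large enough for the class under study to contain all the $X^\theta$, $\theta\in\Theta$.

## 3 The moment method

### 3.1 Notation

Let $\mu$ be the law of $\xi_0$. We denote by $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ the scalar product and norm of $\mathbb L^2(\mu)$, and by $\|\cdot\|_q$ the norm of $\mathbb L^q(\mu)$. The semigroup of $\xi$ is $P_t=e^{-tA}$, where $A\geq 0$ is self-adjoint, and $P=P_1$. The Wasserstein distance between laws with distribution functions $F$ and $F'$ is $W_1=\int|F-F'|$.

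The squared returns are
$$S_i=(Y_i-Y_{i-1})^2=\bar V_i\,\mathcal N_i^2,\qquad \bar V_i=\int_{i-1}^iV_t\,dt,$$
where the $\mathcal N_i$ are independent standard Gaussian variables, independent of $\xi$. With $T_i=S_i-\mathbb ES_1$, define $M(V)\in\mathbb R^7$ by
$$M_1=\mathbb ES_1,\qquad M_2=\tfrac13\mathbb ES_1^2-M_1^2,\qquad M_3=\mathbb E\,T_1T_2,\qquad M_4=\mathbb E\,T_1T_3,$$
$$M_5=\mathbb E\,T_1T_2T_3,\qquad M_6=\mathbb E\,T_1T_2T_3T_4,\qquad M_7=\mathbb E\,T_1T_2T_4T_5 .$$
For densities we use a longer vector $M^*(V)$, made of $\mathbb ES_1^2$ and of the $\mathbb E\prod_{i\in I}S_i$, $I\subset\{1,\dots,11\}$. We write $M(\theta)$ and $M^*(\theta)$ when $V=X^\theta$.

### 3.2 Heuristics

The moments $M_2,M_3,M_4$ are integrals against the spectral measure of $v-M_1$, which is a positive measure. One combination of the three integrands is nonnegative and vanishes only at $\lambda$. If these moments are those of $X^\theta$, then $v-m$ is an eigenfunction of $A$, so the drift of $V$ is linear.

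The moments $M_5,M_6,M_7$ then give information on the spectral measure of $Q_2(v)$. A second positivity argument forces $Q_2(v)$ to be an eigenfunction and excludes jumps. This identifies the diffusion coefficient.

### 3.3 Rigidity and stability

**Theorem 3.1** *Assume (A0) and (A1). If $M(V)=M(\theta)$ for some $\theta\in\Theta$, then $V$ and $X^\theta$ have the same finite-dimensional distributions.*

**Theorem 3.2** *Assume (A0)–(A2). There is a constant $C=C(K,\Theta)$ such that, for all $\theta\in\Theta$,*
$$W_1(\pi_V,\pi_\theta)\le C\,|M(V)-M(\theta)|^{1/4}.$$

Interpolation from Theorem 3.2 does not give the right exponent for densities. This requires a finer estimate.

**Theorem 3.3** *For each $\kappa>0$ there is $p=p(\kappa)\ge22$ with the following property. Assume (A0)–(A2), $\mathbb EV_0^p\le K$, and $(p-1)\tau<\lambda$ on $\Theta$. Let $\theta\in\Theta$ and $\delta=|M^*(V)-M^*(\theta)|\le1$. Then*
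$$\sup\big\{|\pi_V(h)-\pi_\theta(h)|:\ |h'|\le1,\ |h''|\le1\big\}\le C\delta^{1/2-\kappa}. \tag{4}$$
*If moreover $V\in\mathcal V_{s,p}(K)$ and $s\sigma<\lambda m$ on $\Theta$, then*
$$\int|\pi_V-\pi_\theta|\le C\delta^{s/(2s+4)-\kappa}. \tag{5}$$
*The constants depend only on $K,\Theta,\kappa,s$.*

## 4 Tests and confidence sets

### 4.1 Upper bounds

We treat two settings together. Each has a class $\mathcal V$, a distance $d$ and an exponent $\gamma$.

**(W)** $\mathcal V=\mathcal V(K)$, $d=W_1$ and $\gamma=1/4$.

**(D)** $\mathcal V=\mathcal V_{s,p}(K)$, $d$ is the $\mathbb L^1$ distance and $\gamma=s/(2s+4)-\kappa>0$. Here $p$ and $\Theta$ are as required for (5), and $M$ is replaced by $M^*$.

The coordinates of $M$ are polynomials in uncentred moments of the $S_i$. Replacing these by empirical means gives $\hat M$. Set
$$\hat\theta\in\arg\min_{\theta\in\Theta}|\hat M-M(\theta)|,\qquad D_n=|\hat M-M(\hat\theta)| .$$

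**Theorem 4.1** *In either setting, let $\alpha\in(0,1)$. There are constants $z,C,C'$ such that the following holds for $n$ large enough.*

*(i) The test which rejects when $D_n>z/\sqrt n$ has level $\alpha$ on $\{X^\theta,\theta\in\Theta\}$. Its power is at least $1-\alpha$ against every $V\in\mathcal V$ such that*
$$\inf_{\theta\in\Theta}d(\pi_V,\pi_\theta)>C'n^{-\gamma/2}.$$
*Its power tends to one against every fixed $V\in\mathcal V$ whose law as a process is not that of some $X^\theta$, $\theta\in\Theta$.*

*(ii) Let $R_n=C(D_n+z/\sqrt n)^\gamma$. For every $V\in\mathcal V$,*
$$\mathbb P\big(d(\pi_V,\pi_{\hat\theta})\le R_n\big)\ge1-\alpha .$$
*If $V=X^\theta$ with $\theta\in\Theta$, then $R_n\le C'n^{-\gamma/2}$ with probability at least $1-\alpha$.*

### 4.2 Lower bounds

Put $r_n=n^{-1/8}$ in setting (W) and $r_n=n^{-s/(4s+8)}$ in setting (D).

**Theorem 4.2** *Let $\theta\in\Theta$, $\alpha\in(0,1)$, and let $K$ be large enough. There are $c>0$ and, for large $n$, scalar diffusions $V^n\in\mathcal V$ with smooth coefficients on $(0,\infty)$ such that*
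$$\inf_{\theta'\in\Theta}d(\pi_{V^n},\pi_{\theta'})\ge c\,r_n,$$
*while the laws of $(Y_1,\dots,Y_n)$ under $V^n$ and under $X^\theta$ are at total variation distance at most $\alpha$.*

Hence the two error probabilities of any test between $X^\theta$ and $V^n$ add up to at least $1-\alpha$. Also, under $X^\theta$, a confidence set with coverage $1-\alpha$ on $\mathcal V$ contains both $\pi_\theta$ and $\pi_{V^n}$ with probability at least $1-3\alpha$. Its diameter is then at least $c\,r_n$.

### 4.3 Discussion of the rates

In setting (W) the bounds match, so seven moments achieve the minimax rate $n^{-1/8}$. In setting (D) they differ by the factor $n^{\kappa/2}$.

The exponent $1/8$ has a simple origin. An oscillation of the volatility with amplitude and wavelength $h$ moves $\pi_V$ by about $h$. It adds to $\bar V_i$ an almost centred term of size $h^2$. Such a term changes the law of the returns by about $h^4$, which must be compared with $n^{-1/2}$.

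The rate is also polynomial for the quadratic loss. By (4), the Fourier transforms of $\pi_V$ and $\pi_\theta$ differ at frequency $t$ by at most $C\delta^{1/2-\kappa}(1+t^2)$. If both densities lie in a ball of $W^{s,2}(\mathbb R)$, a frequency cut-off bounds their $\mathbb L^2$ distance by $C\delta^{s/(2s+5)-\kappa}$. We do not claim that this exponent is optimal.

These results concern what can be confirmed at the models (2). They give no uniform estimation rate over $\mathcal V(K)$. They do not cover leverage, nor null models outside (2).

## 5 Examples

### 5.1 The square-root process

Let $dV_t=\lambda(m-V_t)dt+c\sqrt{V_t}\,dB_t$, so that $\sigma=c^2/2$ and $\tau=0$.

*Assumptions.* The only constraint on the parameters is $2\lambda m>c^2$. All moments are finite.

*Rates.* The minimax rate in $W_1$ is $n^{-1/8}$. If $2\lambda m>sc^2$, setting (D) applies for every small $\kappa$.

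### 5.2 The bilinear process

Let $dV_t=\lambda(m-V_t)dt+cV_t\,dB_t$, so that $\sigma=0$ and $\tau=c^2/2$.

*Assumptions.* We need $m>0$ and $2\lambda>7c^2$.

*Rates.* The minimax rate in $W_1$ is again $n^{-1/8}$, although $\pi_\theta$ has only finitely many moments. Setting (D) applies for every $s$ when $2\lambda>(p(\kappa)-1)c^2$.

### 5.3 Some alternatives

The exponential of a stationary Ornstein-Uhlenbeck process satisfies (A0)–(A3). So does a sum of independent square-root processes with different speeds. In both cases the autocovariance is not a single exponential, so the law is outside (2) and the test is consistent. We do not know whether polynomial rates hold when the exponential Ornstein-Uhlenbeck model is the null hypothesis.

## 6 Appendix: Proofs

Constants $C$ and $c$ are uniform in $V$ and in $\theta\in\Theta$. We put
$$\|f\|_{(k)}=\|(1+A)^{k/2}f\|,\qquad \nabla f=f(\xi_t)-f(\xi_0),\qquad \mathcal E(f,g)=\lim_{t\to0}\frac{\mathbb E[\nabla f\,\nabla g]}{2t},$$
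and $\mathcal E(f)=\mathcal E(f,f)$. Then $\|f\|_{(1)}^2=\|f\|^2+\mathcal E(f)$. If $f$ is in the domain of $A$ and $g\in\mathbb L^2(\mu)$, then $\mathcal E(f,g)=\langle Af,g\rangle$.

The $P_t$ are contractions of each $\mathbb L^q(\mu)$. We also use the analyticity theorem of Stein (1970, Chapter III, Theorem 1). It gives $\|APf\|_q\le C_q\|f\|_q$ for $1<q<\infty$, with $C_q$ depending only on $q$.

### 6.1 Two lemmas

**Lemma 6.1** *Let $z$ be a vector of functions in the domain of $A$, with $z$ and $Az$ in $\mathbb L^{N+2}(\mu)$, $N\ge0$. Then*
$$\frac1{2t}\,\mathbb E\big[(|z(\xi_0)|^N+|z(\xi_t)|^N)\,|\nabla z|^2\big]\le2\|z\|_{N+2}^{N+1}\|Az\|_{N+2}.$$
*In particular, if $z$ and $Az$ are bounded in $\mathbb L^{2k}$, a fixed polynomial of degree $k$ in $z$ is bounded in $\|\cdot\|_{(1)}$.*

**Proof.** For vectors $x$ and $y$,
$$2(|x|^Nx-|y|^Ny)\cdot(x-y)=(|x|^N+|y|^N)|x-y|^2+(|x|^N-|y|^N)(|x|^2-|y|^2),$$
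and the last product is nonnegative. By reversibility,
$$\tfrac1{2t}\mathbb E[\nabla(|z|^Nz)\cdot\nabla z]=\tfrac1t\int_0^t\mu(|z|^Nz\cdot P_rAz)\,dr .$$
Hölder's inequality concludes. $\square$

Let $\Phi$ and $A\Phi$ belong to $\mathbb L^8$. The identity $(x-y)^4=4(x-y)(x^3-y^3)-3(x^2-y^2)^2$ gives
$$J(\Phi):=\lim_{t\to0}\frac{\mathbb E(\nabla\Phi)^4}{2t}=4\langle A\Phi,\Phi^3\rangle-3\mathcal E(\Phi^2)\ \ge0. \tag{6}$$

**Lemma 6.2** *Let $\Phi\ge-C_0$, $\|\Phi\|_8+\|A\Phi\|_8\le C_0$ and $\eta>0$. Assume that*
$$\|A\Phi+b(\Phi)\|\le\eta,\qquad \|A(\Phi^2)+2\Phi b(\Phi)+2a(\Phi)\|_{(-1)}\le\eta,\qquad J(\Phi)\le\eta^2. \tag{7}$$
*Then the law of $\Phi$ under $\mu$ is within $C\eta$ of $\pi_\theta$ in $W_1$, where $C=C(C_0,\Theta)$.*

**Proof.** We may assume that $\eta$ is small. Let $F$ and $F_\theta$ be the two distribution functions.

*Step 1: an approximate Stein identity.* Let $g$ be a function on $[-C_0,\infty)$ with $g,g'$ bounded, $g'$ Lipschitz and $g''$ square integrable. Put
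$$f=g'(\Phi),\qquad G(x)=-\int_x^\infty g''^2,\qquad N=\mathcal E(\Phi,G(\Phi)).$$
Since $(\int_y^x|g''|)^2\le(x-y)(G(x)-G(y))$, we have $\mathcal E(f)\le N$. With $x=\Phi(\xi_t)$ and $y=\Phi(\xi_0)$,
$$\nabla\Phi\,\nabla g(\Phi)-\nabla\Phi\,\nabla(\Phi f)+\tfrac12\nabla(\Phi^2)\nabla f=(x-y)\Big[g(x)-g(y)-\tfrac{x-y}2\big(g'(x)+g'(y)\big)\Big].$$
The right side is at most $(x-y)^2\,|\int_y^x|g''|\,|$ in absolute value. By the Cauchy-Schwarz inequality,
$$\big|\mathcal E(\Phi,g(\Phi))-\mathcal E(\Phi,\Phi f)+\tfrac12\mathcal E(\Phi^2,f)\big|\le (J(\Phi)N)^{1/2}.$$
We evaluate the three terms, and also $N$, by means of (7). Since $b(\Phi)\le C$ and $G\le 0$, we get
$$|\mu[(ag'+bg)(\Phi)]|\le C\eta\,(\|g\|_\infty+\|g'\|_\infty+N^{1/2}),\qquad N\le C\int g''^2\,(F+\eta). \tag{8}$$
For $g(x)=x_-^2/2$ we have $ag'+bg\ge\lambda m\,x_-^2/2$, because $2\tau<\lambda$. Hence
$$\mu(\Phi_-^2)\le C\eta. \tag{9}$$

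*Step 2: the Stein equation.* Define $x_0>0$ by $a(x_0)^2=\eta$. Let $h$ be smooth, 1-Lipschitz and constant on $(-\infty,x_0]$. On $(0,\infty)$, put
$$h_0=h-\pi_\theta(h),\qquad g(x)=\frac1{a\pi_\theta(x)}\int_0^xh_0\,\pi_\theta .$$
For $j=0,1,2$, the function $g^{(j)}$ solves $ay'+b_jy=h_j$, where
$$b_j=b+ja',\qquad h_1=h'+\lambda g,\qquad h_2=h''+2(\lambda-\tau)g'.$$
Each $b_j$ is affine, decreasing and positive at $0$. We claim that
$$g^{(j)}(x)=\frac1{a^{j+1}\pi_\theta(x)}\int_0^xh_j\,a^j\pi_\theta, \tag{10}$$
and that, for $j\le1$, $\int_0^x$ may be replaced by $-\int_x^\infty$.

This holds for $j=0$. As $|h_0|\le C(1+x)$, (3) then gives $|g|\le C$. For $j=1$, both formulas define bounded solutions near the corresponding endpoint, by (3). Any other solution differs by a multiple of $1/(a^2\pi_\theta)$, which is integrable at neither endpoint. Since $g$ is bounded, both formulas hold, and (3) gives $|g'|\le C/(1+x)$. The same argument at $0$ proves (10) for $j=2$.

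It follows that $|g''|\le C$ on $(0,x_0]$, where $h''=0$. The equation for $j=1$ gives $|g''|\le C/a$ everywhere.

Extend $g$ to $[-C_0,0]$ by its tangent at $0$. There, $ag'+bg-h_0$ is a polynomial of degree at most two. It vanishes at $0$ together with its derivative, by the equations for $j=0,1$. Thus $|ag'+bg-h_0|\le Cx_-^2$ on $[-C_0,\infty)$.

*Step 3: conclusion.* Let $L=\int_{x_0}^\infty|F-F_\theta|$, which is finite. Near $0$, (3) gives $F_\theta\le Ca\pi_\theta$. Since $\sigma<\lambda m$, we obtain $\int_0^\infty F_\theta/a^2\le C$. Also $\eta\int_{x_0}^\infty a^{-2}\le x_0$, because $a(x)/x$ is nondecreasing. Therefore $N\le C(1+L/\eta)$.

Use (8) and (9), and take the supremum over $h$. This gives $L\le C\eta(1+L/\eta)^{1/2}$, so that $L\le C\eta$. Finally,
$$\int_{-\infty}^{x_0}|F-F_\theta|\le|\mu(\Phi)-m|+L+2\int_0^{x_0}F_\theta .$$
The first term is at most $\eta/\lambda$, by (7). The last integral is at most $a(x_0)^2\int F_\theta/a^2\le C\eta$. $\square$

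### 6.2 Proof of Theorems 3.1 and 3.2

Let $\delta=|M(V)-M(\theta)|$ and $\epsilon=\sqrt\delta$. We may assume $\delta\le1$. Put
$$u=v-\mu(v),\qquad \phi=e^\lambda Pu,\qquad \beta(x)=\int_0^1e^{-tx}dt,\qquad \mathsf B=\beta(A).$$
Both $\phi$ and $A\phi$ are bounded in $\mathbb L^8$. For $V=X^\theta$ we have $\phi=u$, and all the approximations below are exact. Steps 1 to 3 use only (A0) and (A1).

*Step 1: the first eigenfunction.* Let $\nu$ be the spectral measure of $u$ for $A$. Then $M_2,M_3,M_4$ are the integrals against $\nu$ of
$$\beta_0(x)=2(x-1+e^{-x})/x^2,\qquad \beta(x)^2,\qquad e^{-x}\beta(x)^2 .$$
With $y=1-e^{-x}$, we have $\beta_0/\beta^2=\sum_{j\ge2}2y^{j-2}/j$. This function of $y$ has second derivative at least $1$. Subtract its tangent at $y=1-e^{-\lambda}$ and multiply by $\beta^2$. We obtain a function
$$\Omega_1(x)=\beta_0(x)-(c_0+c_1e^{-x})\beta(x)^2 .$$
It has a nondegenerate double zero at $\lambda$, is positive elsewhere, and is equivalent to $2/x$ at infinity. Moreover, $\int\Omega_1d\nu=M_2-c_0M_3-c_1M_4$ vanishes for $X^\theta$. Hence
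$$\int\frac{(x-\lambda)^2}{(1+x)^3}\,\nu(dx)\le C\delta. \tag{11}$$
By spectral calculus, uniformly in $t\in[0,1]$,
$$\|u-\phi\|_{(-1)}+\|(A-\lambda)\phi\|+\|P_t\mathsf Bu-e^{-\lambda t}\beta(\lambda)\phi\|\le C\epsilon. \tag{12}$$

*Step 2: the higher moments.* Let $w=\int_0^1P_t(u\,P_{1-t}\mathsf Bu)\,dt$. By the Markov property and reversibility,
$$M_3=\|\mathsf Bu\|^2,\qquad M_5=\langle \mathsf Bu,w\rangle,\qquad M_{6+j}=\langle w,P^jw\rangle\quad(j=0,1).$$
Lemma 6.1 gives $\|\phi^2\|_{(1)}\le C$, so $\langle u-\phi,\phi^2\rangle=O(\epsilon)$. With (12) and Hölder's inequality,
$$M_3=\beta(\lambda)^2\mu(\phi^2)+O(\epsilon),\qquad M_5=e^{-\lambda}\beta(\lambda)^2\mu(\phi^3)+O(\epsilon). \tag{13}$$

Let $k(x)=\int_0^1e^{-tx-(1-t)\lambda}dt$ and $\omega_j(x)=e^{-jx}k(x)^2$. The functions $w$ and $\beta(\lambda)k(A)(u\phi)$ are bounded in $\mathbb L^4$. By (12), they differ by $O(\epsilon)$ in $\mathbb L^{4/3}$. Next,
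$$\langle u\phi,\omega_j(A)(u\phi)\rangle-\langle\phi^2,\omega_j(A)\phi^2\rangle=\langle u-\phi,\phi g\rangle,\qquad g=\omega_j(A)(u\phi+\phi^2).$$
Since $(A-\lambda)k(A)=e^{-\lambda}-P$, both $g$ and $Ag$ are bounded in $\mathbb L^4$. Lemma 6.1 gives $\|\phi g\|_{(1)}\le C$, and therefore
$$M_{6+j}=\beta(\lambda)^2\langle\phi^2,\omega_j(A)\phi^2\rangle+O(\epsilon). \tag{14}$$
With $\omega_*(x)=3x-4\lambda$, (6) and (12) also give
$$J(\phi)+\langle\phi^2,\omega_*(A)\phi^2\rangle=O(\epsilon). \tag{15}$$

Let $\psi=\phi^2+c_2\phi+c_3$ be the monic multiple of $Q_2(m+\phi)$. For $\omega\in\{\omega_0,\omega_1,\omega_*\}$ we have $\omega(A)1=\omega(0)$ and $\omega(A)\phi=\omega(\lambda)\phi+O(\epsilon)$ in $\mathbb L^2$. So, up to $O(\epsilon)$, the difference $\langle\psi,\omega(A)\psi\rangle-\langle\phi^2,\omega(A)\phi^2\rangle$ is a fixed affine function of $\mu(\phi^2)$ and $\mu(\phi^3)$. By (13)–(15), the three numbers
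$$\langle\psi,\omega_0(A)\psi\rangle,\qquad \langle\psi,\omega_1(A)\psi\rangle,\qquad J(\phi)+\langle\psi,\omega_*(A)\psi\rangle \tag{16}$$
are within $C\epsilon$ of their values for $X^\theta$. For that process, $J=0$ and $A\psi=\lambda_2\psi$.

*Step 3: the second eigenfunction.* Put $y=e^{\lambda-x}$. Then $\omega_*/\omega_0=e^{2\lambda}f(y)$, where
$$f(y)=(-3\ln y-\lambda)R(y)^2,\qquad R(y)=\int_0^1\frac{dt}{1-t+ty}.$$
The function $R$ is positive, decreasing and convex. Let $y_1=e^{-\lambda/3}$ and
$$\tilde f(y)=(-3\ln y-\lambda)R(y\wedge y_1)^2 .$$
Then $f\ge\tilde f$, with equality on $(0,y_1]$. The function $\tilde f$ is $C^1$ and has a positive second derivative off $y_1$. Indeed, on $(0,y_1)$ it is a product of positive, decreasing and convex functions, one of which has a positive second derivative.

Since $3\tau<\lambda$, the point $y_2=e^{\lambda-\lambda_2}$ is smaller than $y_1$. So $f$ lies strictly above its tangent at $y_2$, except at $y_2$, and $f''(y_2)>0$. Subtracting this tangent, we find $c_4$ and $c_5$ such that $\Omega_2=\omega_*-c_4\omega_0-c_5\omega_1$ satisfies
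$$\Omega_2(\lambda_2)=0,\qquad \Omega_2(x)\ge c\,\frac{(x-\lambda_2)^2}{1+x}\quad(x\ge0).$$
Here we used that $\Omega_2(x)\sim3x$ at infinity. The same combination of the numbers (16) vanishes for $X^\theta$. Hence
$$J(\phi)+c\,\|(A-\lambda_2)\psi\|_{(-1)}^2\le C\epsilon .$$
Together with (12), this shows that $\Phi=m+\phi$ satisfies (7) with $\eta=C\sqrt\epsilon$. Moreover $\Phi\ge-C$, because $v\ge0$.

*Step 4: stability.* By (A2), $\|u-\phi\|_{(1)}\le C$. Therefore
$$\|u-\phi\|^2\le\|u-\phi\|_{(-1)}\|u-\phi\|_{(1)}\le C\epsilon,$$
and $\|v-\Phi\|\le C\sqrt\epsilon$. Lemma 6.2 now gives Theorem 3.2.

*Step 5: rigidity.* If $\delta=0$, then $v=\Phi$ and (7) holds with $\eta=0$. Lemma 6.2 gives $\pi_V=\pi_\theta$. Both
$$V_t-\int_0^tb(V_r)dr\qquad\text{and}\qquad V_t^2-2\int_0^t\big(V_rb(V_r)+a(V_r)\big)dr$$
are martingales, so $V$ has a càdlàg modification. Since $\mathbb E(V_t-V_0)^4=o(t)$, Fatou's lemma along refining partitions shows that this modification has no jumps.

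The first martingale is then continuous, with bracket $2\int_0^ta(V_r)dr$. Thus $V$ is a weak solution of (2) with initial law $\pi_\theta$. The Yamada-Watanabe uniqueness theorem gives Theorem 3.1. $\square$

### 6.3 Proof of Theorem 3.3

By Theorem 3.1 we may assume $\delta>0$. Let $\epsilon=\sqrt\delta$. We write $x\lessapprox y$ if, for each $\kappa>0$, $x\le C\delta^{-\kappa}y$ as soon as $p$ is large enough in terms of $\kappa$ alone. Call $f$ *tame* if it is bounded in $\mathbb L^q$ for some $q=q(p)$ tending to infinity with $p$. Call it *regular* if both $f$ and $Af$ are tame.

*Step 1: multiplication.* We use three bounds:
$$\|zf\|\lessapprox\|f\|+\delta,\qquad \|zf\|_{(1)}\lessapprox\|f\|_{(1)}+\delta,\qquad \|zf\|_{(-1)}\lessapprox\|f\|_{(-1)}+\delta. \tag{17}$$
The first holds for tame $z$ and $f$. It follows by splitting according to whether $|z|\le\delta^{-\kappa}$.

The second holds when $z$ is regular and $f$ is a polynomial in regular functions. The same splitting and Lemma 6.1, with $N$ large, give
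$$\limsup_{t\to0}\tfrac1{2t}\mathbb E\big[(z(\xi_0)^2+z(\xi_t)^2)(\nabla f)^2\big]\lessapprox\mathcal E(f)+\delta^2. \tag{18}$$
Now $(\nabla(zf))^2=\nabla z\,\nabla(zf^2)+z(\xi_0)z(\xi_t)(\nabla f)^2$, and $\mathcal E(z,zf^2)=\langle zAz,f^2\rangle\lessapprox\|f\|^2+\delta^2$. This proves the second bound.

The third holds for regular $z$ and tame $f$. The function $g=(1+A)^{-1}(zf)$ is regular, $\|g\|_{(1)}=\|zf\|_{(-1)}$, and $\|zf\|_{(-1)}^2=\langle f,zg\rangle$. It remains to apply the second bound to $zg$.

*Step 2: approximate eigenfunctions.* Let $Hf=\int_0^1P_t(vP_{1-t}f)dt$, and let $H_\theta$ be the same operator for $X^\theta$. The operators $P$ and $H$ are symmetric. For $O_1,\dots,O_l\in\{P,H\}$,
$$\langle1,O_1\cdots O_l1\rangle=\mathbb E\prod_{i:\,O_i=H}S_i .$$
Call *observable* a linear combination of such numbers with $l\le11$, whose coefficients are bounded and depend only on $\theta$. An observable is within $C\delta$ of its value for $X^\theta$.

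The operator $H_\theta$ raises the degree of a polynomial by exactly one. So, for $j\le4$, $Q_j=q_j(H_\theta)1$ for a polynomial $q_j$ of degree $j$. Put
$$e_j=e^{\lambda_j}Pq_j(H)1,$$
and define a linear map $U$ on polynomials of degree at most 4 by $UQ_j=e_j$. The $e_j$ are regular. For $X^\theta$, the map $U$ is the identity.

The observable $\|(P-e^{-\lambda_j})q_j(H)1\|^2$ vanishes for $X^\theta$, so it is $O(\delta)$. If $\omega$, defined on $[0,\infty)$, has bounded first and second derivatives, it follows that
$$\|(\omega(A)-\omega(\lambda_j))e_j\|_{(2)}\le C\epsilon,\qquad \langle e_i,\omega(A)e_j\rangle=\omega(\lambda_j)\mathbf 1_{i=j}+O(\delta). \tag{19}$$
The first bound is spectral calculus. The second holds for $\omega=1$ and $\omega=e^{-x}$, where the left side is observable. In general, subtract from $\omega$ a combination of these two functions, so that the remainder is $(x-\lambda_i)(x-\lambda_j)$ times a bounded function. Then apply the first bound twice.

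*Step 3: multiplication by $v$.* For a polynomial $q$ of degree at most 3, put $r(q)=v\,Uq-U(xq)$. We claim that, for $q$ and $q'$ of degree at most 3,
$$\|r(q)\|_{(-2)}\lessapprox\epsilon,\qquad |\langle Uq',r(q)\rangle|\lessapprox\delta. \tag{20}$$
For $j\le3$, let $k_j(x)=\int_0^1e^{-tx-(1-t)\lambda_j}dt$ and $\rho_{j,t}=(P_t-e^{-t\lambda_j})e_j$. Then
$$He_j-UH_\theta Q_j=k_j(A)\,r(Q_j)+\big[k_j(A)U-Uk_j(A_\theta)\big](xQ_j)+\int_0^1P_t(v\rho_{j,1-t})\,dt. \tag{21}$$
The left side has norm $O(\epsilon)$, and scalar product $O(\delta)$ with each $e_i$, because the corresponding observables vanish for $X^\theta$. The same holds for the middle term on the right, by (19). The last term has norm $\lessapprox\epsilon$, by (17) and (19). Since $k_j(x)\ge c/(1+x)$, the first part of (20) follows.

For $i\le3$, the scalar product of $e_i$ with the last integrand in (21) is
$$e^{-t\lambda_i}\langle U(xQ_i)+r(Q_i),\rho_{j,1-t}\rangle+\langle v\rho_{i,t},\rho_{j,1-t}\rangle .$$
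Its modulus is $\lessapprox\delta$, by (17), (19) and the first part of (20). For the same reasons,
$$|\langle e_i,k_j(A)r(Q_j)\rangle-k_j(\lambda_i)\langle e_i,r(Q_j)\rangle|\lessapprox\delta .$$
This proves the second part of (20).

*Step 4: products.* Put $\Phi=Ux$, $\Phi_k=Ux^k$ and $r=r(1)=v-\Phi$. Explicitly,
$$\Phi=m+e^\lambda\beta(\lambda)^{-1}P\mathsf B(v-m)\ge-C .$$
Inequality (11) holds with the present $\delta$. With (A2), it gives
$$\|r\|_{(-1)}\le C\epsilon,\qquad \|r\|^2\le C\epsilon. \tag{22}$$
Define
$$D=\Phi^2-\Phi_2=r(x)-r\Phi,\qquad D'=\Phi\Phi_2-\Phi_3=r(x^2)-r\Phi_2,$$
so that $\Phi^3-\Phi_3=\Phi D+D'$. By (17), (20) and (22), both $D$ and $D'$ have $\|\cdot\|_{(-2)}$ norm $\lessapprox\epsilon$. Interpolation gives
$$\|f\|^2\lessapprox\epsilon^{2/3}\|f\|_{(1)}^{4/3}\qquad\text{for }f\in\{D,D'\}. \tag{23}$$

Set $\eta=\epsilon+\|D\|_{(1)}+J(\Phi)^{1/2}$. We first show that $\|D'\|_{(1)}\lessapprox\eta$. The identity
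$$\nabla(\Phi^3)\nabla f=3\nabla(\Phi^2)\nabla(\Phi f)-3\nabla\Phi\,\nabla(\Phi^2f)+(\nabla\Phi)^3\nabla f,$$
applied with $f=D'$, yields
$$\mathcal E(D')=3\mathcal E(D,\Phi D')-\mathcal E(\Phi D,D')+\langle Z,D'\rangle+\lim_{t\to0}\tfrac1{2t}\mathbb E[(\nabla\Phi)^3\nabla D'],$$
where $Z=3\Phi A\Phi_2-3\Phi^2A\Phi-A\Phi_3$. By (17), (18) and the Cauchy-Schwarz inequality, the first, second and fourth terms are $\lessapprox\eta(\|D'\|_{(1)}+\delta)$ in modulus.

In $Z$, replace $A\Phi_k$ by $U(A_\theta x^k)$, using (19), and then $\Phi_k$ by $\Phi^k$. The result is zero, because $3xA_\theta x^2-3x^2A_\theta x-A_\theta x^3=0$. Hence $\|Z\|\lessapprox\eta+\|D'\|$. With (23),
$$\|D'\|_{(1)}^2\lessapprox\eta(\|D'\|_{(1)}+\delta)+\epsilon^{2/3}\|D'\|_{(1)}^{4/3},$$
so $\|D'\|_{(1)}\lessapprox\eta$.

If $q$ has degree at most 2, then $\Phi\,Uq-U(xq)$ is a combination of $D$ and $D'$. Therefore, by (20) and (22),
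$$|\langle D,Uq\rangle|\le|\langle r(x),Uq\rangle|+|\langle r,U(xq)\rangle|+|\langle r,\Phi\,Uq-U(xq)\rangle|\lessapprox\epsilon\eta. \tag{24}$$

*Step 5: conclusion.* Insert $\Phi^2=\Phi_2+D$ in (6):
$$J(\Phi)+3\mathcal E(D)=\big[4\mathcal E(\Phi,\Phi_3)-3\mathcal E(\Phi_2)\big]-6\langle A\Phi_2,D\rangle+4\langle A\Phi,\Phi^3-\Phi_3\rangle .$$
The bracket vanishes for $X^\theta$, so it is $O(\delta)$ by (19). The second term is $\lessapprox\epsilon\eta$, by (19) and (24). In the third term, $A\Phi$ may be replaced by $\lambda(\Phi-m)$ with an error $\lessapprox\epsilon\eta$. By (19) again,
$$\langle1,\Phi^3-\Phi_3\rangle=\langle\Phi,D\rangle+O(\delta),\qquad \langle\Phi,\Phi^3-\Phi_3\rangle=2\langle\Phi_2,D\rangle+\|D\|^2+O(\delta).$$
With (23) and (24), we obtain $\eta^2\lessapprox\epsilon\eta+\epsilon^{2/3}\eta^{4/3}$, that is, $\eta\lessapprox\epsilon$.

By (19), $\Phi$ satisfies (7) with $C\eta$ in place of $\eta$. By Lemma 6.2, the $W_1$ distance between its law and $\pi_\theta$ is $\lessapprox\epsilon$. If $|h'|\le1$ and $|h''|\le1$, Taylor's formula and (22) give
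$$|\mu(h(v))-\mu(h(\Phi))|\le\|r\|_{(-1)}\|h'(\Phi)\|_{(1)}+\|r\|^2\le C\epsilon .$$
This proves (4).

For (5), let $|h|\le1$. Convolve $h$ with a smooth compactly supported kernel of order $s$ and bandwidth $t\le1$. Then (4) gives
$$|\pi_V(h)-\pi_\theta(h)|\le C\big(t^s+t^{-2}\delta^{1/2-\kappa}\big).$$
Take $t=\delta^{1/(2s+4)}$. $\square$

### 6.4 Proof of Theorem 4.1

Each empirical mean averages a stationary sequence with bounded variance, by the moment assumption. Two terms built on disjoint blocks of returns are independent given $\xi$. By (A3), their covariance decays exponentially with the lag. So each empirical mean has variance at most $C/n$.

Since polynomials are locally Lipschitz, Chebyshev's inequality provides $z$ such that, for large $n$ and all $V\in\mathcal V$,
$$\mathbb P\big(|\hat M-M(V)|\le z/\sqrt n\big)\ge1-\alpha .$$
On this event, $|M(V)-M(\hat\theta)|\le D_n+z/\sqrt n$. Theorem 3.2 or (5) then gives $d(\pi_V,\pi_{\hat\theta})\le R_n$. On the same event, $D_n\le z/\sqrt n$ if $V=X^\theta$. This proves (ii), the level and the uniform power bound, with $C'=C(2z)^\gamma$.

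For a fixed alternative, $D_n$ converges in probability to the distance from $M(V)$ to the compact set $M(\Theta)$. This distance is positive by Theorem 3.1. $\square$

### 6.5 Proof of Theorem 4.2

Put $s=0$ in setting (W). Write $X=X^\theta$ and $\ell(x)=\int_1^x(2a)^{-1/2}$. The process $Z=\ell(X)$ has unit diffusion coefficient and a smooth drift $b_Z$. Fix a smooth nonzero function $\chi$ supported in $(1,2)$. For small $h>0$, define
$$w=w_0h^s,\qquad \varrho(x)=wh\,\chi(x)\sin(\ell(x)/h),\qquad V=X+\varrho(X),$$
where $w_0>0$ is a small constant. Below, $O(h^\infty)$ means $O(h^N)$ for every $N$.

*Step 1: membership and separation.* We have $|\varrho'|\le1/2$, and $\varrho$ is bounded in $C^{s+1}$. So $x\mapsto x+\varrho(x)$ is a diffeomorphism, and $V$ is a scalar diffusion with smooth coefficients. It belongs to $\mathcal V$ for some $K$ independent of $h$.

Let $f=\chi\cos(\ell/h)$. Integration by parts gives $\pi_{\theta'}(f)=O(h^\infty)$, uniformly on $\Theta$. By Taylor's formula,
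$$\pi_V(f)=\pi_\theta(f)-w\,\pi_\theta\big(\chi^2\ell'\sin^2(\ell/h)\big)+O(wh+w^2).$$
Thus $|\pi_V(f)-\pi_{\theta'}(f)|\ge cw$ when $w_0$ and $h$ are small. Since $|f|\le C$ and $|f'|\le C/h$, for all $\theta'\in\Theta$,
$$\int|\pi_V-\pi_{\theta'}|\ge cw,\qquad W_1(\pi_V,\pi_{\theta'})\ge cwh. \tag{25}$$

*Step 2: reduction to one block.* Let $\omega$ be a smooth 2-periodic function with values in $[0,1]$. We require $\omega=0$ within $1/4$ of the even integers, and $\omega=1$ within $1/4$ of the odd ones. We go from $X$ to $V$ through the intermediate volatility $X_t+\omega(t)\varrho(X_t)$.

In the first comparison, add to the data the values of $X$ at even times. In the second, add its values at odd times. Add returns at both ends, if needed, to complete the blocks. This can only increase the distances. Given the added values of $X$, the blocks of two returns are independent.

The squared Hellinger distance is subadditive over independent blocks. It therefore suffices to bound its conditional value $\mathcal H^2$ given $(X_0,X_2)$, for the two returns on $[0,2]$ under the volatilities
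$$X+\omega_0\varrho(X)\qquad\text{and}\qquad X+(\omega_0+\omega_1)\varrho(X).$$
Here $\omega_0$ and $\omega_1$ are fixed smooth functions of time, and $\omega_1$ is supported in $[1/4,7/4]$. We shall prove that
$$\mathbb E\mathcal H^2\le Cw^4h^8. \tag{26}$$

*Step 3: size of the perturbation.* For $i=1,2$, put
$$I_i=\int_{i-1}^iX_t\,dt,\qquad \eta_i=\frac1{I_i}\int_{i-1}^i\omega_1\varrho(X_t)\,dt,$$
and define $\eta_i'$ likewise with $\omega_0$. Since $|\varrho(x)|\le Cwh\,x$, we have $|\eta|+|\eta'|\le Cwh$.

Let $\mathcal J=\ell([1,2])$. Choose $d_0>0$ such that the closed $5d_0$-neighbourhood of $\mathcal J$ lies in $\ell((0,\infty))$. Let $E_r$ be the event that there exist $t,t'\in[0,2]$ with
$$|t-t'|\le r,\qquad Z_t\in\mathcal J,\qquad |Z_{t'}-Z_t|>d_0 .$$
A smooth truncation of $Z$ is an Itô process with bounded coefficients. So Kolmogorov's criterion gives $\mathbb P(E_r)=O(r^\infty)$.

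Outside $E_r$, with $r\le1/2$, we have $I_i\ge cr$ whenever $X$ visits $[1,2]$ during $[i-1,i]$. Hence $1/I_i$ has moments of all orders on the event of such a visit. Off that event, $\eta_i=\eta_i'=0$.

Since $a\ell'^2=1/2$, we have $\varrho=2h^2A_\theta\varrho+O(wh^2)$. Itô's formula for $h^2\omega_j(t)\varrho(X_t)$ then shows that $\int_{i-1}^i\omega_j\varrho(X_t)dt$ is $O(wh^2)$ in $\mathbb L^8$. By the Cauchy-Schwarz inequality,
$$\mathbb E(|\eta|+|\eta'|)^4\le Cw^4h^8. \tag{27}$$

*Step 4: expansion.* Let $p_\eta$ be the density on $\mathbb R^2$ of two independent centred Gaussian variables with variances $I_i(1+\eta_i)$. Write
$$q=p_{\eta'},\qquad p_{\eta'+\eta}-q=L+R,\qquad L=\sum_i\eta_i\,\partial_{\eta_i}p_\eta\big|_{\eta=0}.$$
For small $h$, Taylor's formula and scaling give $\int R^2/q\le C(|\eta|+|\eta'|)^4$ and $\int L^4/q^3\le C$.

Denote conditional expectation given $(X_0,X_2)$ by a bar. Then $\mathcal H^2\le\int(\bar L+\bar R)^2/\bar q$. The functions $x^2/y$ and $x^4/y^3$ are jointly convex for $y>0$. The inequalities of Jensen and Hölder, with (27), give
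$$\mathbb E\mathcal H^2\le Cw^4h^8+C\Big(\mathbb E\int|\bar L|\Big)^{2/3}.$$
It remains to show that $\mathbb E\int|\bar L|=O(h^\infty)$.

*Step 5: the linear term.* Integrating $L$ against the sign of $\bar L$, we get
$$\mathbb E\int|\bar L|=\sum_i\mathbb E[\eta_i\,G_i(X_0,X_2,\ln I_1,\ln I_2)].$$
The functions $G_i$, and their derivatives of each order in the last two variables, are bounded by universal constants. So it suffices to prove that, uniformly in $t\in[1/4,7/4]\cap[i-1,i]$,
$$\mathbb E[\varrho(X_t)I_i^{-1}G_i]=O(h^\infty). \tag{28}$$

Let $\Lambda$ be the tent function on $[t-h,t+h]$ with $\Lambda(t)=1$. Put
$$\zeta=Z_t-\tfrac12(Z_{t-h}+Z_{t+h}),\qquad \tilde Z=Z-\zeta\Lambda .$$
Insert two factors in (28). The first is the indicator that $\tilde Z$ stays within $3d_0$ of $\mathcal J$ on $[t-h,t+h]$. The second is a smooth cut-off in $\zeta$, equal to $1$ on $[-d_0,d_0]$ and supported in $[-2d_0,2d_0]$. Outside $E_h$, both equal $1$ when $Z_t\in\mathcal J$. By Step 3, the error made is $O(h^\infty)$.

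For a Brownian bridge on $[t-h,t+h]$, the variable $\zeta$ is $\mathcal N(0,h/2)$ and independent of $\tilde Z$. By Girsanov's formula, when the indicator is $1$, the conditional density of $\zeta$ given $\tilde Z$ is, on $[-2d_0,2d_0]$,
$$c(\tilde Z)\,h^{-1/2}\exp\Big(-\frac{\zeta^2}h-\frac12\int_{t-h}^{t+h}(b_Z^2+b_Z')\big(\tilde Z_r+\zeta\Lambda(r)\big)\,dr\Big).$$
Here $c(\tilde Z)\le C$, because the density has integral at most one.

On this range, $X$ stays in a fixed compact subset of $(0,\infty)$ during $[t-h,t+h]$. Hence $I_i\ge ch$, and the derivatives of $\ln I_1$ and $\ln I_2$ in $\zeta$, of each positive order, are bounded. The values $X_0$ and $X_2$ do not depend on $\zeta$. The conditional expectation given $\tilde Z$ therefore has the form
$$\int\sin\big((\tilde Z_t+\zeta)/h\big)\,\Xi(\zeta)\,d\zeta,\qquad \int|\Xi^{(k)}|\le C_kh^{-k/2},$$
with $\Xi$ smooth and compactly supported. After $k$ integrations by parts, it is $O(h^{k/2})$. This proves (28), and hence (26).

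*Step 6: conclusion.* By Step 2 and (26), the total variation distance between the two laws of the observations is at most $C(nh^{4s+8})^{1/2}$. Choose $h=c_0n^{-1/(4s+8)}$, with $c_0$ so small that this is at most $\alpha$. Then (25) gives the separation $c\,r_n$ in both settings. $\square$
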